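# Credence Revisited: A Counterexample and a Short Proof for Buffer Sharing with Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

The ports of a datacenter switch compete for one packet buffer, and most switches cannot evict a packet once they have admitted it. Addanki, Pacut and Schmid proposed Credence, which compensates for this with drop predictions. Their main theorem bounds its competitive ratio by $\min(1.707\,\eta,N)$, where $\eta$ is the prediction error and $N$ is the number of ports.

**That theorem is false as stated, so we cannot prove it for the published algorithm.** We give inputs with $\eta=1$ on which the ratio tends to $\lceil N/2\rceil$. We then change the admission test and prove the full bound, with the same error function and constants, for every number of ports and every buffer size. The proof rests on a comparison of queue lengths. For the unmodified algorithm we prove the bound $N$ and, when $N$ divides the buffer size, a corrected dependence on the prediction errors.

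## 1 Introduction

A switch with a shared buffer must decide online which packets to keep. A **push-out** algorithm may evict stored packets, and Longest Queue Drop (LQD) uses this freedom to stay within a factor $1.707$ of the optimal throughput [3, 5]. A **drop-tail** algorithm may only refuse arriving packets. No deterministic one has a constant ratio [7].

Credence [1] is a drop-tail algorithm that receives, with each packet, a prediction of whether LQD would lose it. It combines these predictions with thresholds copied from LQD, and with a *safeguard* that admits everything while all queues are short. Theorem 1 of [1] claims the ratio $\min(1.707\,\eta,N)$.

Our key observation concerns the surplus that the safeguard creates. A packet admitted by the safeguard leaves quickly, but its queue can remain one packet too long forever. This breaks the claimed bound. If we instead take the thresholds from a simulated *drop-tail* algorithm, the surplus disappears before it can do harm, and the analysis becomes short. We call the resulting algorithm Shadow.

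| Algorithm | Competitive ratio |
|---|---|
| Harmonic [2, 7] | at most $\ln N+2$ |
| LQD (push-out) [3, 5] | at most $1.707$ |
| Credence, as claimed in [1] | at most $\min(1.707\,\eta,N)$ (false) |
| Credence at $\eta=1$, for $N\ge3$ and a large buffer | between $\lceil N/2\rceil$ and $N$ |
| **Shadow** | at most $\min(1.707\,\eta,N)$ |

*Table 1: The last two rows are proved in this paper.*

Our contributions are:

- A counterexample to Theorem 1 and Lemma 1 of [1], already with three ports (Proposition 1).
- A repaired algorithm, with a short proof of the full claimed bound (Theorem 1).
- A valid error-dependent guarantee for Credence itself (Theorem 2), with a nearly tight price per false negative (Proposition 2).

We use no lemma of [1]. The only imported result is the competitive ratio of LQD, which [1] also imports. It serves only to pass from LQD to the optimum.

## 2 Motivation

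We recall the published claim (§2.1) and then show why it needs repair (§2.2).

### 2.1 Online Buffer Sharing with Predictions

**Buffer model:** We use the model of [1]. There are $N$ FIFO queues, one per port, holding at most $B$ packets in total. In each timeslot, at most $N$ packets arrive one after another, and then every non-empty queue transmits one packet. For a finite arrival sequence $\sigma$, let $ALG(\sigma)$ be the number of packets that $ALG$ transmits, and let $OPT$ be an optimal offline algorithm. Appendix A gives the remaining conventions.

**Fact 1** ([3, Theorem 1]; see also [5]). *For all $N$, $B$, $\sigma$ and every tie-breaking rule, $OPT(\sigma)\le1.707\cdot LQD(\sigma)$.*

**Predictions:** Every packet carries a prediction. We call it *marked* if the prediction is "drop". Let $\sigma^-$ consist of the unmarked packets, at their original arrival times. In [1] this sequence is written $\sigma-\phi'_{TP}-\phi'_{FP}$.

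**Algorithms:** Both drop-tail algorithms of [1] simulate LQD on their input. Consider an arrival for port $i$. Let $T_i$ be the length of LQD's queue $i$ after LQD has processed the packet. Let $q_j$ be the algorithm's own queue lengths before its decision, and let $Q=\sum_jq_j$.

- **FollowLQD** accepts if and only if $q_i<T_i$ and $Q<B$.
- **Credence** accepts if $\max_jq_j<B/N$ (the safeguard). Otherwise, it accepts if and only if $q_i<T_i$, $Q<B$ and the packet is unmarked.

**Definition 1** (Error function [1]).
$$\eta=\frac{LQD(\sigma)}{FollowLQD(\sigma^-)}.$$

Theorem 1 of [1] asserts that $OPT(\sigma)\le\min(1.707\,\eta,N)\cdot Credence(\sigma)$.

### 2.2 Why the Published Bound Fails

**Proposition 1.** *Let $k,m\ge1$, $N\ge2k+1$ and $B\ge kN$. There are an arrival sequence and predictions such that*
$$LQD(\sigma)=FollowLQD(\sigma^-)=(k+1)m+2B-2k-1,$$
$$Credence(\sigma)=m+2B-k-1.$$
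*Thus $\eta=1$, while $OPT(\sigma)/Credence(\sigma)\ge k+1-o(1)$ as $m\to\infty$.*

The largest admissible $k$ gives $\lceil N/2\rceil$. The gap grows with $m$, so no additive constant rescues the claim. The proof is in Appendix B.

**A three-port example:** Take $N=B=3$ and $k=1$. The safeguard admits one marked packet at the very beginning. After a short start-up, the timeslot in Table 2 repeats. Each time, Credence transmits one packet and the other two algorithms transmit two. For $m=14$ we get $\eta=1$, $Credence(\sigma)=18$ and $OPT(\sigma)\ge31>1.707\cdot18$.

| Event | LQD on $\sigma$ | FollowLQD on $\sigma^-$ | Credence |
|---|---|---|---|
| start of timeslot | (1,0) | (1,0) | (2,0) |
| marked packet for port 1 | (2,0) | (1,0) | (2,0) |
| unmarked packet for port 1 | (3,0) | (2,0) | (3,0) |
| unmarked packet for port 2 | (2,1) | (2,1) | (3,0) |
| departures | (1,0) | (1,0) | (2,0) |

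*Table 2: Lengths of queues 1 and 2 after each event.*

**The faulty step:** The proof of Lemma 1 in [1] argues that safeguard packets have left by the time the buffer fills. This is true in the example. However, the safeguard packet has delayed the packets behind it, and they in turn delay later ones. The thresholds never remove this surplus, because marked packets keep raising them.

■ ***Takeaway.*** *A correct analysis must control the extra queue length that safeguard packets leave behind.*

## 3 Prediction-Augmented Buffer Sharing, Repaired

We outline the repair (§3.1), state the algorithm (§3.2) and give its guarantees (§3.3). We then return to the unmodified Credence (§3.4).

### 3.1 Overview

The error $\eta$ is defined through the run of FollowLQD on $\sigma^-$. We call this run $F$ and write $f_i$ for its queue lengths. It can be simulated online, and Shadow uses the $f_i$ as thresholds. Since $F$ never evicts, a threshold falls only at departures, and then by one. This is the property that LQD's thresholds lack.

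### 3.2 Shadow

Let $h=\max(1,\lfloor B/N\rfloor)$. When $N$ divides $B$, or $B<N$, step 2 below is exactly the safeguard of Credence.

> **Algorithm 1: Shadow**
>
> **Arrival** of a packet for port $i$:
> 1. If the packet is unmarked, let $F$ process it.
> 2. If $\max_jq_j<h$, accept. *(safeguard)*
> 3. Otherwise, accept if and only if $q_i<f_i$ and $Q<B$. *(threshold)*
>
> **Departure:** Every non-empty queue, real or simulated, shrinks by one.

Step 2 always has room, since there $Q\le N(h-1)<B$. Compared with Credence, Shadow additionally stores the counters $f_i$ and their sum, and it reads the prediction of every packet.

### 3.3 Properties of Shadow

We state the results here and give the full proofs in Appendix C. The first lemma makes an informal remark of [1] precise.

**Lemma 1.** *Let $h\le B/N$ be a positive integer. If a drop-tail algorithm accepts a packet $p$ while all its queues are shorter than $h$, then no arrival finds the buffer full while $p$ is stored.*

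**Lemma 2.** $Shadow(\sigma)\ge FollowLQD(\sigma^-)$.

For $B\ge N$ we show that $q_i\ge f_i$ at all times. A queue of Shadow can exceed its threshold only if its last packet came through the safeguard. By Lemma 1, such a queue never keeps out a packet that $F$ accepts.

**Lemma 3.** *A drop-tail algorithm that never drops a packet while its buffer is empty transmits at least $OPT(\sigma)/N$ packets. This applies to Shadow and to Credence.*

Lemmas 2 and 3, together with Fact 1, give the bound claimed in [1].

**Theorem 1.** *For all $N$ and $B$, every arrival sequence and all predictions,*
$$OPT(\sigma)\le\min(1.707\,\eta,\;N)\cdot Shadow(\sigma).$$
*Perfect predictions have $\eta=1$.*

### 3.4 Properties of Credence

Credence keeps the ratio $N$ by Lemma 3. It also satisfies an error-dependent bound, with a different error. Among the packets that LQD transmits, let $TN$ count the unmarked ones (true negatives) and $FP$ the marked ones (false positives). Let $FN$ count the unmarked packets that LQD loses (false negatives). Write $x^+=\max(x,0)$.

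**Theorem 2.** *If $N$ divides $B$, then $Credence(\sigma)\ge TN-B\cdot FN$. Consequently,*
$$\frac{OPT(\sigma)}{Credence(\sigma)}\le\min\left(1.707\cdot\frac{TN+FP}{(TN-B\cdot FN)^+},\;N\right).$$

In particular, Credence is then $1.707$-competitive under perfect predictions. Theorem 2 of [1] bounds $\eta$ by the same fraction with weight $N-1$ in place of $B$. That weight is too small.

**Proposition 2.** *For all $N,B\ge3$ there is an input with $FP=0$, $FN=1$ and*
$$Credence(\sigma)=FollowLQD(\sigma^-)=TN-(B-2).$$

Hence our weight $B$ is optimal up to an additive $2$, and Theorem 2 of [1] fails whenever $N\ge3$ and $B>N+1$.

## 4 Related Work

Hahne, Kesselman and Mansour [6] proved that LQD is 2-competitive. Antoniadis, Englert, Matsakis and Veselý [3] obtained $1.707$ and later $1.6918$. Davydow and Nikolenko [5] found and repaired a gap in that proof, and improved the constant. The revised version of [3] proves $1.6748$, which may replace $1.707$ in both our theorems. For drop-tail buffers, Harmonic is due to Kesselman and Mansour [7], and a simpler analysis of a modified version appears in [2]. The framework of algorithms with predictions comes from [8, 9].

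The closest work is [1], and we know of no other proof or correction of its theorem. We take from it the error function, FollowLQD, the safeguard and the use of simulated queue lengths as thresholds. Steering a switch by a simulated algorithm is an older technique, see e.g. [4]. Proposition 1 adapts the example that [1, §2.3.2] gives against trusting predictions blindly. The potential in our proof of Theorem 2 is the queue surplus also used in [2].

## 5 Future Research Directions

**Systems:** Our counterexamples are worst-case inputs and do not contradict the simulations in [1]. We have not evaluated Shadow experimentally.

**Theory:** Theorem 2 leaves open the error dependence of the unmodified Credence when $N$ does not divide $B$. It would also be interesting to lower the term $N$ in Theorem 1 to $O(\log N)$ while keeping the term $1.707\,\eta$.

## 6 Conclusion

The bound $\min(1.707\,\eta,N)$ fails for Credence because a surplus created by the safeguard can persist indefinitely. Using the queue lengths of FollowLQD as thresholds restores the bound in full, with a short proof.

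## A Model and Definitions

Buffers start empty and drain after the last arrival. A drop-tail algorithm therefore transmits exactly the packets it accepts. We assume that $\sigma$ is non-empty, and read a fraction with denominator zero as $\infty$.

**LQD:** It appends each arriving packet to its queue. If $B+1$ packets are then stored, it evicts the last packet of a longest queue. The pseudocode of [1] picks the longest queue before appending. This is an instance of the same rule if ties go to the arriving packet's queue. Our comparisons with LQD hold for either form, and Fact 1 refers to the standard one.

We say that a sequence *fits* if accepting all its packets never exceeds the buffer size.

**Observation 1.** *FollowLQD accepts every packet of a sequence that fits.*

*Proof.* LQD never evicts on such a sequence. By induction, both algorithms have the same queue lengths after every event. ∎

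A *survivor* is a packet of $\sigma$ that LQD transmits. Let $\ell_i$ be the number of survivors currently in LQD's queue $i$, so that $\sum_i\ell_i\le B$.

**Observation 2.** *The $\ell_i$ are the queue lengths of the drop-tail schedule that accepts exactly the survivors. Right after a survivor arrives for port $i$, we have $\ell_i=T_i$.*

*Proof.* Evictions do not change $\ell_i$. Whenever LQD's queue $i$ is non-empty at a departure phase, it transmits a survivor. So $\ell_i$ grows by one at each survivor's arrival and becomes $(\ell_i-1)^+$ at each departure phase. Since LQD evicts from the tail, all packets ahead of a survivor are survivors too. ∎

## B Lower Bounds for Credence

**Proof of Proposition 1.** The input has three parts.

1. One timeslot with $k$ marked packets and then one unmarked packet, all for port 1.
2. $B-1-k$ timeslots, each with two unmarked packets for port 1.
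3. $m$ timeslots, each with $k$ marked packets for port 1, followed by one unmarked packet for each of the ports $1,\dots,k+1$ in this order.

No timeslot has more than $2k+1\le N$ arrivals.

*FollowLQD.* Accepting exactly the unmarked packets leaves $B-1-k$ packets after part 2. Each timeslot of part 3 raises the occupancy to $B$ and returns to the same state. So $\sigma^-$ fits, and Observation 1 gives
$$FollowLQD(\sigma^-)=1+2(B-1-k)+(k+1)m.$$

*LQD.* In parts 1 and 2 it evicts nothing, transmits $B-k$ packets and ends with $T_1=B-1$. Suppose that a timeslot of part 3 starts with $T_1\ge B-1-k$ and all other queues empty. The $k+1$ packets for port 1 raise $T_1$ to $B$. Each of the other $k$ packets evicts from queue 1, the unique longest queue. Then $k+1$ packets depart, leaving $T_1=B-1-k$ and all other queues empty. Including the final drain,
$$LQD(\sigma)=(B-k)+(k+1)m+(B-1-k).$$

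*Credence.* The safeguard accepts the first $k$ packets, since $k-1<B/N$. The remaining packets of parts 1 and 2 are unmarked and find $Q=q_1=T_1-1<B$, so they are accepted. Part 3 thus starts with $Q=q_1=B-1\ge B/N$, and the safeguard is off.

In each timeslot of part 3, Credence drops the marked packets. It accepts the unmarked packet for port 1, since $q_1=B-1<B=T_1$. Its buffer is now full, so it drops the rest. The departure phase restores $Q=q_1=B-1$. Hence
$$Credence(\sigma)=(k+1)+2(B-1-k)+m.\qquad∎$$

*Remark.* The proof in [1] treats FollowLQD as if its thresholds came from LQD on $\sigma$ rather than on $\sigma^-$. The counterexample also holds under that reading. In parts 1 and 2 every unmarked packet finds $f_1<T_1$. In part 3 it finds $f_1=B-1-k<B=T_1$, or $f_i=0<1=T_i$ for $i>1$. So all unmarked packets are still accepted.

**Proof of Proposition 2.** Mark nothing, and describe a timeslot by the ports of its packets. Send $B-2$ timeslots $[1,1]$, one timeslot $[1,2,3]$, and then $B-2$ timeslots $[2,2,3]$.

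After the arrivals $[1,2,3]$, LQD has evicted one packet and holds $(B-2,1,1)$. Credence holds $(B-1,1,0)$. By induction, after the arrivals of the $s$-th following timeslot, LQD holds $(B-2-s,\,s+1,\,1)$ with no further eviction, and Credence holds $(B-1-s,\,s+1,\,0)$.

Indeed, every packet for port 1 or 2 finds $q_i<T_i$ and $Q<B$, and each of the $B-1$ packets for port 3 finds $Q=B$. FollowLQD therefore decides exactly as Credence does. We get $FN=1$, $TN=|\sigma|-1$ and throughput $|\sigma|-(B-1)$. ∎

## C Guarantees for Buffer Sharing with Predictions

**Proof of Lemma 1.** Let $p'$ arrive while $p$ is stored, with $\tau$ departure phases between the two arrivals. Packet $p$ entered at position at most $h$, so $\tau\le h-1$. Each queue still holds at most $h-1-\tau$ packets older than $p$. At most $N(\tau+1)$ packets arrived from $p$ to $p'$ inclusive. Hence $p'$ finds
$$Q\le N(h-1-\tau)+N(\tau+1)-1=Nh-1<B.\qquad∎$$

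**Proof of Lemma 2.** *Case $B\ge N$.* We show that $q_i\ge f_i$ for all $i$ after every event. Then Shadow transmits from a port whenever $F$ does.

Departures preserve the inequalities. By step 3, a first violation requires an arrival that $F$ accepts and that finds Shadow's buffer full. Just before it, $\sum_jf_j<B=Q$, so $q_j>f_j$ for some $j$.

Let $p$ be the last packet in Shadow's queue $j$. Since $p$ was accepted, $q_j$ has fallen by exactly one per departure phase and has never grown. Meanwhile $f_j$ has fallen by at most one per departure phase. So $q_j>f_j$ also held right after $p$ was accepted. An acceptance in step 3 leaves $q_j\le f_j$, so $p$ came through the safeguard. This contradicts Lemma 1.

*Case $B<N$.* Now $h=1$, so every acceptance leaves $q_i\le\max(f_i,1)$. A departure phase turns this into $q_i\le f_i$, so every timeslot starts with $q_i\le f_i$ for all $i$. We show that in each timeslot Shadow accepts at least as many packets as $F$.

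If Shadow starts the timeslot non-empty, the safeguard is off and $q_i\le f_i$ persists. Any packet that $F$ accepts then passes both tests of step 3.

Suppose instead that Shadow starts empty. If it fills its buffer, it has accepted $B$ packets, and $F$ cannot accept more. Otherwise $Q<B$ throughout. Let $a_i\le f_i$ count the packets that $F$ has accepted for port $i$ so far in this timeslot. Whenever $a_i$ rises above $q_i$, we have $q_i<f_i$ and Shadow accepts. So $q_i\ge a_i$ for all $i$ at the end of the arrivals. ∎

**Proof of Lemma 3.** In every timeslot with an arrival, the algorithm has a non-empty buffer at the departure phase and transmits a packet. There are at least $|\sigma|/N\ge OPT(\sigma)/N$ such timeslots. Both safeguards accept whenever the buffer is empty. ∎

**Proof of Theorem 1.** Lemma 3 gives the bound $N$. If $\eta<\infty$, then Fact 1, Definition 1 and Lemma 2 give
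$$OPT(\sigma)\le1.707\,LQD(\sigma)=1.707\,\eta\cdot FollowLQD(\sigma^-)\le1.707\,\eta\cdot Shadow(\sigma).$$
Under perfect predictions, $\sigma^-$ consists of the survivors. It fits by Observation 2, so $\eta=1$ by Observation 1. ∎

*Remark.* Lemma 2 uses only that $F$ is drop-tail. The bound of Theorem 1 therefore also holds under the other reading of $\eta$ in Appendix B, with $F$ simulated accordingly.

**Proof of Theorem 2.** Let $q_i$ be the queue lengths of Credence, and let $X=\sum_i(q_i-\ell_i)^+$. By Observation 2, $X$ grows only when Credence accepts a non-survivor, and then by at most one.

Call the drop of a true negative for port $i$ *paid* if $q_i>\ell_i$ just before its arrival, and *unpaid* otherwise. A paid drop lowers $X$ by one. As $X$ starts at zero and stays non-negative, Credence accepts at least one non-survivor per paid drop. With $U$ unpaid drops in total,
$$Credence(\sigma)\ge TN-U.$$

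Fix a timeslot with $u\ge1$ unpaid drops. Each of them leaves $q_i<\ell_i=T_i$, so it is caused by a full buffer. From the first one until the departures, Credence's queues do not change. During this time $\sum_i(\ell_i-q_i)^+$ never falls, and each unpaid drop raises it by one. At the end of the arrivals, $\sum_i\ell_i\le B=\sum_iq_i$, and so
$$u\le\sum_i(\ell_i-q_i)^+\le X.$$

By Lemma 1 with $h=B/N$, no packet stored at this moment came through the safeguard. All stored packets are therefore unmarked and passed the threshold test. We claim that queue $j$ holds at least $(q_j-\ell_j)^+$ false negatives. This is clear if it holds no true negative. Otherwise, consider its last true negative. Right after that packet was accepted, $q_j\le T_j=\ell_j$ by Observation 2. Since then, $(q_j-\ell_j)^+$ has grown only through the false negatives now stored behind it. This proves the claim.

Thus $u$ is at most the number of false negatives stored at the end of this timeslot's arrivals. A packet is stored during at most $B$ timeslots, so $U\le B\cdot FN$. The ratio follows from $LQD(\sigma)=TN+FP$, Fact 1 and Lemma 3. ∎

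*Remark.* The proof works for every $B\ge N$ if the safeguard level is rounded down to $\lfloor B/N\rfloor$. Without rounding, the inequality $Credence(\sigma)\ge TN-B\cdot FN$ can fail. Take $N=3$, $B=4$, perfect predictions and the timeslots $[1,1]$, $[1,2,2]$, $[1,2,3]$, $[2,2,2]$, with LQD resolving its one tie by evicting from queue 1. Then $TN=10$ and $FN=0$, but Credence transmits only 9 packets.
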